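\documentclass[a4paper]{article}
\usepackage{times,a4wide,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\sa}{\operatorname{sa}}

\begin{document}

\title{When Does Gain-scheduled Consensus Match Direct Leader Tracking?\\
An Exact Graph Condition for Interconnected Parameter Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies leader-follower tracking for identical continuous-time
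linear parameter varying agents. The agents are coupled by norm-bounded
uncertain links over one directed graph, and communicate over another graph
rooted at the leader. We determine the pairs of graphs on which linear
memoryless gain-scheduled consensus protocols solve every tracking problem that
is solvable by scheduled feedback from each follower's own tracking error. For
any positive bound on the parameter rate, and with one gain per follower, this
holds if and only if no communication edge between followers lies on a directed
cycle of the union of the two graphs. With one gain per edge, it holds if and
only if some spanning tree of the communication graph has that property. We
also construct a seventh-order agent which is stabilized by a constant gain,
yet admits no protocol with one gain per follower on any undirected follower
graph with at least one edge. Finally, when the rate is bounded, gains that also
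depend periodically on a common clock remove the obstruction. If the followers'
communication graph is strongly connected, such gains achieve tracking whenever
centralized scheduled linear state feedback does.
\end{abstract}

\section{Introduction}

A basic principle of cooperative control separates the agent from the network.
For identical, decoupled, continuous-time linear time-invariant agents, a static
consensus protocol exists as soon as one agent is stabilizable and the
communication graph has a spanning tree \cite{Tuna,MaZhang,Li}. The reason is
that a linear quadratic regulator has an infinite gain margin, so one gain can
serve all the eigenvalues of the graph Laplacian. A follower which sees only its
neighbors can therefore track the leader whenever a follower which sees the
leader can.

Gain-scheduled protocols carry this design over to linear parameter varying
(LPV) agents \cite{Seyboth,U14,Rotondo}. Cheng and Ugrinovskii \cite{CU}
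considered a setting with two graphs. One graph describes communication, and the
other describes uncertain physical couplings, which may also act on the leader.
They showed that a continuous gain schedule with bounded tracking cost exists if
certain coupled linear matrix inequalities (LMIs) are feasible and the parameter
varies slowly enough. They also raised two issues. One is how such conditions
relate to stabilizability of an individual agent \cite[Remarks 2 and 3]{CU}. The
other is that a centralized design does not respect the communication graph, a
constraint which they impose through a block diagonal Lyapunov function.

These results are sufficient conditions based on quadratic Lyapunov functions.
When they fail, one cannot tell whether the cause is the Lyapunov function or
the protocol itself. The distinction matters for LPV systems. Static linear
feedback is known to be weaker than nonlinear or dynamic feedback for uncertain
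and switched systems; see \cite{BM,BMS} and the recent discussion in \cite{ADG}.
That literature concerns a single system. It does not say whether an agent which
\emph{has} a stabilizing static gain can be synchronized over a network. In
discrete time, limited gain margins obstruct consensus with a common gain even
for time-invariant agents \cite{YouXie}. In continuous time with a constant input
matrix and a finite parameter rate, the designer has much more freedom. The gains
may be arbitrarily large, may differ from node to node, and may vary arbitrarily
fast with the parameter.

The main contribution of this paper is an exact description of the networks on
which the separation principle survives. We compare consensus protocols with
\emph{direct} protocols, in which each follower feeds back its own error relative
to the leader. Assume that the communication graph is rooted at the leader, and
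fix any positive rate bound. Theorem~\ref{T1} shows that the protocols of
\cite{CU} solve all tracking problems solvable by direct protocols if and only if
no communication edge between followers lies on a directed cycle formed by
communication and coupling edges together. The theorem also gives the exact
condition when every edge has its own gain. If the followers' coupling graph is
strongly connected, that condition requires every follower to observe the leader.
No Lyapunov function is prescribed, so the obstruction applies to every method
of designing these protocols.

The necessity proofs use a seventh-order single-input agent. It is stabilized by
a constant gain, but any scheduled feedback which stabilizes $N$ copies of it must
keep $N$ particular closed loop poles near zero. One such agent defeats the
protocols of \cite{CU} on all undirected follower graphs with at least one edge
(Theorem~\ref{T2}). When the parameter rate is unrestricted, the counterexamples
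fill an open set of state matrices (Theorem~\ref{T3}).

We then show how to remove the obstruction when the rate is bounded. If the gains
may also depend periodically on a common clock, solvability depends on the
communication graph only through which followers can reach which
(Theorem~\ref{T4}). Periodic gains were used to eliminate decentralized fixed
modes in \cite{AM,TTT}, and Lie bracket approximations were used to create
fictitious edges for distributed optimization in \cite{MGE}. We use the same
idea. What has to be proved here is that summed relative measurements generate
all the required feedbacks, uniformly over the parameter trajectories and the
uncertain couplings.

Section~\ref{S2} states the problem. Section~\ref{S3} contains the results and
their proofs. Section~\ref{S4} works out a network with two followers, and
Section~\ref{S5} concludes.

\section{Problem Formulation and Preliminaries}\label{S2}

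\subsection{Interconnection and communication graphs}

The nodes are the leader $0$ and the followers $\mathcal V_0=\{1,\dots,N\}$. The
coupling graph $\cG^\varphi$ and the communication graph $\cG^c$ are directed
graphs on these nodes, without self-loops. An edge $(j,i)\in\cE^\varphi$ means
that $j$ acts physically on $i$. An edge $(j,i)\in\cE^c$ means that $i$ measures
its state relative to $j$. The corresponding sets of neighbors $j$ of node $i$
are $N_i^\varphi$ and $N_i^c$. Coupling edges may end at the leader, but
communication edges may not. Follower $i$ is \emph{pinned} if $0\in N_i^c$. The
subgraphs induced by the followers are $\cG_0^\varphi$ and $\cG_0^c$. The
following assumption is made throughout.

\begin{assumption}\label{A1}
Every follower can be reached from the leader by a directed path in $\cG^c$.
\end{assumption}

Let $H=[h_{ij}]\in\RR^{N\times N}$ be the pinned Laplacian. That is,
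$h_{ii}=|N_i^c|$, $h_{ij}=-1$ for $j\in N_i^c\cap\mathcal V_0$, and the other
entries are zero. Under Assumption~\ref{A1}, $1\le h_{ii}\le N$ and all
eigenvalues of $H$ have positive real parts \cite{HuHong}.

\begin{definition}
A subgraph $\cG$ of $\cG^c$ is \emph{feedforward} if no edge of $\cG$ joining two
followers lies on a directed cycle of $\cG\cup\cG^\varphi$.
\end{definition}

Cycles of length two and cycles through the leader are included.

\subsection{Notation}

A prime denotes transposition, $\otimes$ is the Kronecker product, and $\one$ is a
vector of ones. The $i$th unit vector is $\iota_i$, and we set $\iota_0=0$. The
spectral radius of a matrix $M$ is $\spr(M)$, and the largest real part of its
eigenvalues is $\sa(M)$. We write $[U,V]=UV-VU$.

A real matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. For
a Metzler matrix, $\sa(M)$ is an eigenvalue, does not decrease when entries of
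$M$ increase, and is at least $\sa(M_1)$ for every principal submatrix $M_1$
\cite{BP}.

Given a vector norm, the logarithmic norm of $M$ is
$\lim_{h\downarrow0}(\|I+hM\|-1)/h$. It is convex and subadditive in $M$, and is
at most $\|M\|$. If it is at most $-\lambda$ for $M(t)$ at all times, then
solutions of $\dot e=M(t)e$ satisfy
$\|e(t)\|\le \mathrm{e}^{-\lambda(t-s)}\|e(s)\|$ for $t\ge s$.

\subsection{Problem Formulation}

We use the model of \cite{CU}:
\begin{equation}\label{agents}
\dot x_i=A(\rho(t))x_i+B_1u_i+B_2w_i,\qquad
w_i=\sum_{j\in N_i^\varphi}\Delta_{ij}(t)C_{ij}(x_j-x_i),\qquad i=0,\dots,N.
\end{equation}
Here $x_i\in\RR^n$, $u_i\in\RR^p$ and $u_0=0$. The function $A$ is continuous on a
compact interval $\Gamma$. The set $\Xi$ consists of all measurable
$\Delta=(\Delta_{ij})$ with $\Delta_{ij}(t)'\Delta_{ij}(t)\le I$. For $0<r<\infty$,
$\mathcal P_r$ is the set of $r$-Lipschitz functions
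$\rho\colon[0,\infty)\to\Gamma$, and $\mathcal P_\infty$ is the set of all
continuous ones. We call $\Gamma,A,B_1,B_2,C_{ij}$ the \emph{data}. The tracking
errors $e_i=x_i-x_0$ satisfy
\begin{equation}\label{errors}
\dot e_i=A(\rho(t))e_i+B_1u_i+B_2(w_i-w_0),\qquad i=1,\dots,N,
\end{equation}
and each $w_i$ is a linear function of $e=[e_1'\ \dots\ e_N']'$.

We consider three classes of protocols:
\begin{align}
u_i&=-K_i(\rho)(x_0-x_i)=K_i(\rho)e_i &&\text{(direct)},\label{direct}\\
u_i&=-K_i(\rho)\sum_{j\in N_i^c}(x_j-x_i)=K_i(\rho)\sum_{j=1}^Nh_{ij}e_j
&&\text{(node)},\label{node}\\
u_i&=-\sum_{j\in N_i^c}K_{ij}(\rho)(x_j-x_i)&&\text{(edge)}.\label{edge}
\end{align}
Node protocols are those of \cite{CU}. Edge protocols comprise all scheduled
linear memoryless feedbacks from the available relative states. Direct protocols
ignore $\cG^c$ and serve as the benchmark. Gains are continuous unless stated
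otherwise.

\begin{problem}\label{P1}
Given $r\in(0,\infty]$, $Q=Q'>0$ and $R=R'>0$, find a protocol such that, for
every initial state,
\[
\sup_{\rho\in\mathcal P_r,\ \Delta\in\Xi}\ \sum_{i=1}^N\int_0^\infty
(e_i'Qe_i+u_i'Ru_i)\,dt<\infty .
\]
\end{problem}

\begin{definition}
Fix $r$ and the two graphs. A class of protocols is \emph{lossless} if it contains
a solution of Problem~\ref{P1} for all data, of any dimensions, for which some
direct protocol is a solution.
\end{definition}

We will use the following version of Datko's theorem \cite{Datko}.

\begin{lemma}\label{L1}
Let $u=\mathbf K(\rho(t),t)e$, where $\mathbf K$ is bounded, Borel, and periodic or
constant in its second argument. This feedback solves Problem~\ref{P1} if and only
if there are $c,\lambda>0$ such that the closed loop transition matrix satisfies
\begin{equation}\label{ues}
\|\Phi(t,s)\|\le c\,\mathrm{e}^{-\lambda(t-s)}\qquad
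\text{for all } t\ge s\ge0,\ \rho\in\mathcal P_r,\ \Delta\in\Xi .
\end{equation}
\end{lemma}

\emph{Proof: }
Sufficiency is clear. Conversely, the cost bounds for a basis of initial errors
give a uniform bound on $\int_0^\infty\|\Phi(t,0)\|^2dt$. The sets $\mathcal P_r$
and $\Xi$ are shift invariant, and the closed loop coefficients are uniformly
bounded. Shifting to the next multiple of the period therefore gives
$\int_s^\infty\|\Phi(t,s)\|^2dt\le c_1$ for all $s$. Since growth over a unit
interval is bounded, $\|\Phi(t,s)\|\le c_2$. Integrating
$\|\Phi(t,s)\|^2\le c_2^2\|\Phi(\tau,s)\|^2$ over $\tau\in[s,t]$ yields
$(t-s)\|\Phi(t,s)\|^2\le c_1c_2^2$. So $\|\Phi(t,s)\|\le1/2$ after a fixed time,
and (\ref{ues}) follows.
\hfill$\Box$

\medskip
By Gronwall's inequality, (\ref{ues}) persists, with $\lambda/2$ in place of
$\lambda$, under any measurable perturbation of the closed loop matrix of norm at
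most $\lambda/(2c)$.

\section{The Main Results}\label{S3}

We first state the graph conditions and prove their sufficiency. We then construct
the agent which proves their necessity. The last subsection treats protocols that
use a clock.

\subsection{The graph conditions}

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold and let $r\in(0,\infty]$.
\begin{enumerate}
\item[(a)] Node protocols are lossless if and only if $\cG^c$ is feedforward.
\item[(b)] Edge protocols are lossless if and only if $\cG^c$ contains a
feedforward directed spanning tree rooted at the leader.
\end{enumerate}
If the condition in (a) or (b) fails, there are data with $n=7$, $p=1$, $B_2=B_1$
and identical matrices $C_{ij}$ that have the following properties. A direct
protocol with one constant gain solves Problem~\ref{P1}, even with no rate bound.
No protocol of the respective class solves it for the given $r$, even with
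discontinuous (bounded Borel) gains.
\end{theorem}

If $\cG_0^\varphi$ is strongly connected, every communication edge between
followers closes a cycle. This gives the following consequence.

\begin{corollary}\label{C1}
Under Assumption~\ref{A1}, let $\cG_0^\varphi$ be strongly connected. Then edge
protocols are lossless if and only if every follower is pinned.
\end{corollary}

\begin{remark}
Thus, in a physically connected network, all-to-all communication among the
followers does not replace a single missing link from the leader. Note that
losslessness is a statement about all data. A particular agent may admit a
protocol on a network which violates the conditions. The counterexample in
Theorem~\ref{T1} depends on the network and on $r$.
\end{remark}

Define a graph $\cG^+$ on the followers. For $j\ne i$, it has the edge $(j,i)$ if
$(j,i)\in\cE^c\cup\cE^\varphi$ or $(j,0)\in\cE^\varphi$. The last case reflects the
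term $w_0$ in (\ref{errors}). A communication edge between followers lies on a cycle
of $\cG^c\cup\cG^\varphi$ if and only if it lies on a cycle of $\cG^+$. Indeed, a
passage $j\to0\to i$ can be replaced by the edge $(j,i)$ of $\cG^+$. Conversely, an
edge $(j,i)$ arising from $(j,0)$ can be replaced by $(j,0)$ followed by a
communication path from $0$ to $i$, and every edge of a closed walk lies on a cycle.

\medskip
\emph{Proof of sufficiency in Theorem~\ref{T1}: }
Let $\cG^c$ be feedforward, and let the direct protocol with gains $K_i$ be a
solution. The node protocol with gains $K_i/h_{ii}$ is
\[
u_i=K_ie_i-\frac{K_i}{h_{ii}}\sum_{j\in N_i^c\cap\mathcal V_0}e_j .
\]
Order the strongly connected components of $\cG^+$ topologically. Both closed loop
systems are block triangular in this order. Every communication edge between
followers joins different components, so the two systems have the same diagonal
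blocks. By variation of constants, a block triangular system with bounded
coefficients satisfies (\ref{ues}) if and only if its diagonal blocks do.
Lemma~\ref{L1} now proves sufficiency in (a). For (b), apply this argument to the
spanning tree, and put zero gains on the other edges.
\hfill$\Box$

\subsection{An agent with a narrow gain margin}\label{Sagent}

Write a state as $\xi=(a,y,z)\in\RR\times\RR^3\times\RR^3$, with the norm
\begin{equation}\label{norm}
\|\xi\|=|a|+\|y\|_1+\|z\|_\infty .
\end{equation}
Let $\Omega=2I_3-\one\one'$, whose entries are $\pm1$. For $j=1,2,3$, define
\begin{align*}
W\xi&=(a,\ 0,\ z+\Omega y), & Z\xi&=(a,\ 0,\ 0),\\
L_j\xi&=(0,\ y+a\iota_j,\ z), & T_j\xi&=(a+z_j,\ y,\ 0).
\end{align*}
These matrices are idempotent and have norm at most one. Let $\Gamma=[-1,7]$. Let
$P(\rho)$ be affine between consecutive integers, and let its values at
$-1,0,1,\dots,7$ be
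\[
W,\ I,\ Z,\ L_1,\ L_2,\ L_3,\ T_1,\ T_2,\ T_3 .
\]
Let $B$ be the column vector $(0,\one,0)$, and let $k$ be the row vector with
$k\xi=(y_1+y_2+y_3)/3$. Then $kB=1$ and $\|Bk\|\le1$. For $\alpha,\varepsilon>0$,
consider the data
\begin{equation}\label{data}
A(\rho)=\alpha(P(\rho)-I)-\varepsilon I+Bk,\qquad B_1=B_2=B,\qquad
C_{ij}=\eta k,\qquad \eta=\frac{\varepsilon}{6N}.
\end{equation}

The direct protocol $u_i=-ke_i$ solves Problem~\ref{P1} for these data with
$r=\infty$. To see this, use the norm $\max_i\|e_i\|$. Since $\|P(\rho)\|\le1$, the
closed loop without couplings has logarithmic norm at most $-\varepsilon$. The
couplings satisfy $\|B(w_i-w_0)\|\le3N\eta\max_j\|e_j\|$. Hence the whole closed
loop has logarithmic norm at most $-\varepsilon/2$.

The construction works as follows. The product $T_jWL_jZ$ moves $a$ into $y_j$, then
into $z$, and back into $a$, with gain one. This relies on the mean of $y$, which is
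the actuated coordinate. If that mean is erased on the way, the average gain of the
three round trips becomes $4/3$, and no linear correction changes the average. A
stabilizing feedback must therefore preserve the mean while $\rho$ rests at $0$. The
number $4/3$ is the projection constant of the plane with the regular hexagonal norm
\cite{Grunbaum}, and the averaging below adapts the usual trace argument for it.
Lifting a polyhedral norm to extra coordinates is also the device behind the linear
dynamic compensators of \cite{BMS}.

The next lemma makes this precise for any number of agents and any scheduled
feedback, including a centralized one. Put $\bB=I_N\otimes B$.

\begin{lemma}\label{L2}
For each $r\in(0,\infty)$ there are $\alpha,\varepsilon_0>0$ with the following
property. Let $N\ge1$, let $0<\varepsilon\le\varepsilon_0$, and let
$F\colon\Gamma\to\RR^{N\times7N}$ be bounded and Borel. If the transition matrices of
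\begin{equation}\label{general}
\dot e=\bigl[I_N\otimes\bigl(\alpha(P(\rho)-I)-\varepsilon I\bigr)+\bB F(\rho)\bigr]e
\end{equation}
are bounded uniformly in time and in $\rho\in\mathcal P_r$, then
$\spr(F(0)\bB)\le10^4\varepsilon$.
\end{lemma}

\emph{Proof: }
An \emph{excursion} $\ell$ is an $r$-Lipschitz function $[0,\tau_\ell]\to\Gamma$ which
begins and ends at $0$; we allow $\tau_\ell=0$. Let $\Phi_\ell$ be the transition matrix
of (\ref{general}) along $\ell$, and put
$\Psi_\ell=\mathrm{e}^{\varepsilon\tau_\ell}\Phi_\ell$. Let $U_\ell$ be the transition
matrix of $\dot\xi=\alpha(P(\rho)-I)\xi$ along $\ell$. By hypothesis,
$\|v\|_*=\sup_\ell\|\Phi_\ell v\|_2$ is a norm on $\mathbb C^{7N}$. Excursions can be
concatenated, so in the induced norm
\begin{equation}\label{star}
\|\Psi_\ell\|_*\le \mathrm{e}^{\varepsilon\tau_\ell}.
\end{equation}

Let $\tilde B=(0,0,\one)$, and let $\tilde k$ be the row vector with
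$\tilde k\xi=(z_1+z_2+z_3)/3$. The projections $\Pi=I-Bk$ and
$\tilde\Pi=\Pi-\tilde B\tilde k$ have kernels $\operatorname{span}\{B\}$ and
$\operatorname{span}\{B,\tilde B\}$. For $\rho\ge0$, $P(\rho)$ maps the first kernel into
itself, so $\Pi P(\rho)=\Pi P(\rho)\Pi$. It follows that
\begin{equation}\label{right}
(I_N\otimes\Pi)\Psi_\ell=I_N\otimes\Pi U_\ell\qquad\text{if $\ell$ stays in $[0,7]$},
\end{equation}
because both sides solve $\dot Y=(I_N\otimes\alpha\Pi(P(\rho)-I))Y$ with
$Y(0)=I_N\otimes\Pi$. Since $WB=-\tilde B$ and $W\tilde B=\tilde B$, the same argument
gives
\begin{equation}\label{left}
(I_N\otimes\tilde\Pi)\Psi_\ell=I_N\otimes\tilde\Pi U_\ell\qquad
\text{if $\ell$ stays in $[-1,0]$}.
\end{equation}

\emph{Step 1: choice of $\alpha$ and $\varepsilon_0$.}
We need exact identities, because $F$ may be large enough to amplify any error. Let
$\mathfrak A$ be the algebra spanned by all products of $P(0),\dots,P(7)$. Let $Y$ be
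one of the six products $L_jZ$, $T_j$. Extend it to a basis $Y_1=Y,Y_2,\dots,Y_d$ of
$\mathfrak A$ consisting of products.

For each $Y_l$, form an excursion which visits the integers corresponding to its
factors, from right to left. It travels at speed $r$ and rests for a time
$\theta/\alpha$ at each of these integers. A rest at $m$ contributes the factor
\[
\exp\bigl(\theta(P(m)-I)\bigr)=P(m)+\mathrm{e}^{-\theta}(I-P(m))
\]
to the transition matrix $U_l$. Each period of travel contributes a factor
$I+O(\alpha/r)$. Hence $U_l\to Y_l$ as $\theta\to\infty$ and $\alpha\to0$. Also
$U_l\in\mathfrak A$, since it solves a linear differential equation in $\mathfrak A$.
For large $\theta$ and small $\alpha$, the $U_l$ therefore form a basis of
$\mathfrak A$, and
\[
Y=\sum_lc_lU_l,\qquad \sum_l|c_l|\le1.03 .
\]
The same reasoning applies to $Y=W$, with the algebra spanned by $I$ and $W$ and
excursions in $[-1,0]$.

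Fix $\theta$ and $\alpha$ which work for these seven matrices $Y$. Then fix
$\varepsilon_0$ so that $\mathrm{e}^{\varepsilon_0\tau_\ell}\le1.02$ for the finitely
many excursions used. These choices do not involve $N$ or $F$. By
(\ref{star})--(\ref{left}), the sums $\sum_lc_l\Psi_l$ are matrices $\hat L_j$,
$\hat T_j$, $\hat W$ of $*$-norm at most $1.06$ such that
\begin{equation}\label{hats}
(I_N\otimes\Pi)\hat L_j=I_N\otimes\Pi L_jZ,\quad
(I_N\otimes\Pi)\hat T_j=I_N\otimes\Pi T_j,\quad
(I_N\otimes\tilde\Pi)\hat W=I_N\otimes\tilde\Pi W .
\end{equation}

\emph{Step 2: erasing one actuated direction.}
Suppose that $F(0)\bB v=\nu v$, with $v\ne0$ and $|\nu|>10^4\varepsilon$. The constant
excursion of duration $t$ has $\Psi(t)=\exp(t\bB F(0))$. It satisfies
$(I_N\otimes\Pi)\Psi(t)=I_N\otimes\Pi$ and $\Psi(t)\bB v=\mathrm{e}^{\nu t}\bB v$. By
(\ref{star}), $|\mathrm{e}^{\nu t}|\le \mathrm{e}^{\varepsilon t}$. Put
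\[
\tau=\frac1{100\varepsilon},\qquad
\mu=\frac{\mathrm{e}^{\nu\tau}-1}{\nu\tau},\qquad
\hat I=\frac1{1-\mu}\Bigl(\frac1\tau\int_0^\tau\Psi(t)\,dt-\mu I\Bigr).
\]
Then $|\mu|\le(\mathrm{e}^{0.01}+1)/100<0.0202$, and
\begin{equation}\label{erase}
\|\hat I\|_*\le\frac{\mathrm{e}^{0.01}+|\mu|}{1-|\mu|}<1.06,\qquad
(I_N\otimes\Pi)\hat I=I_N\otimes\Pi,\qquad \hat I\bB v=0 .
\end{equation}

\emph{Step 3: averaging the round trips.}
Regard $a$, $y_j$ and $z_j$ as row vectors which extract coordinates. For a row vector
$c$, write $\langle c\rangle=I_N\otimes c$. Since $a\Pi=a$, (\ref{hats}) gives
$\langle a\rangle\hat T_j=\langle a+z_j\rangle$. The row $a+z_j-\tilde k$ annihilates
$B$ and $\tilde B$, so
\[
\langle a+z_j-\tilde k\rangle\hat W=\langle g_j\rangle,\qquad
g_j=(a+z_j-\tilde k)W=a+z_j-\tilde k+2(y_j-k).
\]
Next, $g_jB=0$ and $g_jL_jZ=2(1-\frac13)a$. By (\ref{hats}) and (\ref{erase}),
\begin{equation}\label{trip}
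\langle a\rangle\hat T_j\hat W\hat I\hat L_j=\tfrac43\langle a\rangle+S\hat L_j,\qquad
S=\langle\tilde k\rangle\hat W\hat I .
\end{equation}
The $N\times N$ matrix $S\bB$ annihilates $v$. Hence there is a nonzero row vector $f$
with $fS\bB=0$, that is, $fS=fS(I_N\otimes\Pi)$. Since $\sum_jL_jZ=Ba$ and $\Pi B=0$,
(\ref{hats}) gives $fS\sum_j\hat L_j=0$. By (\ref{trip}), the nonzero row
$f\langle a\rangle$ is then a left eigenvector of
\[
\tfrac13\sum_{j=1}^3\hat T_j\hat W\hat I\hat L_j
\]
with eigenvalue $4/3$. But this matrix has $*$-norm at most $1.06^4<1.27$, a
contradiction.
\hfill$\Box$

\subsection{Necessity of the graph conditions}

Use the data (\ref{data}), with $\alpha$ and $\varepsilon\le\varepsilon_0$ from
Lemma~\ref{L2}. If $r=\infty$, use the constants for $r=1$. Put
$\delta=10^4\varepsilon$, and take $\varepsilon$ so small that $\delta\le1/2$.

Suppose that a node or edge protocol $u=\mathbf K(\rho)e$ with bounded Borel gains
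solves Problem~\ref{P1}. Take constant scalars $\Delta_{ij}\in[-1,1]$. Put
$\kappa_{ij}=\eta\Delta_{ij}$ for $i\ne0$ and $\kappa_{0j}=-\eta\Delta_{0j}$, and define
\[
X=I_N+\mathbf K(0)\bB,\qquad
E(\kappa)=\sum_{(j,i)\in\cE^\varphi,\ i\ne0}\kappa_{ij}\,\iota_i(\iota_j-\iota_i)'
+\sum_{(j,0)\in\cE^\varphi}\kappa_{0j}\,\one\iota_j' .
\]
The closed loop is (\ref{general}) with
$F(\rho)=\mathbf K(\rho)+(I_N+E(\kappa))\otimes k$. Lemmas~\ref{L1} and~\ref{L2} give
\begin{equation}\label{small}
\spr\bigl(X+E(\kappa)\bigr)\le\delta\qquad\text{whenever all }|\kappa_{ij}|\le\eta .
\end{equation}
We show that (\ref{small}) is impossible for small $\varepsilon$ when the graph
condition fails. The threshold on $\varepsilon$ will not depend on the gains.

For a node protocol, $X=I-DH$, where $D$ is diagonal with entries $d_i=-K_i(0)B$. The
proof of the next lemma uses a continuation argument familiar from eigenvalue problems
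with indefinite weights \cite{HK}.

\begin{lemma}\label{L3}
Let $D$ be real and diagonal, let $X=I-DH$, and let $\spr(X)\le\delta\le1/2$. Then $D>0$
and $X$ is Metzler. Moreover, $X_{ii}\ge-2N\delta$, and $X_{ij}\ge1/(2N)$ for every edge
$(j,i)$ of $\cG_0^c$.
\end{lemma}

\emph{Proof: }
The eigenvalues of $DH$ have positive real parts, so $D$ is invertible. Suppose that
$d_i<0$. The matrix $-H-tD^{-1}$ is Metzler. The number $\sa(-H-tD^{-1})$ is negative at
$t=0$ and is at least $-h_{ii}-t/d_i$. So it vanishes at some $t>0$. Then $-t$ is an
eigenvalue of $DH$, which is impossible. Thus $D>0$, and $X$ is Metzler.

It follows that $X_{ii}\le\sa(X)\le\delta$ for every $i$. Together with
$\operatorname{tr}X\ge-N\delta$, this gives $X_{ii}\ge-2N\delta$. Finally, on an edge
$(j,i)$ we have $X_{ij}=d_i=(1-X_{ii})/h_{ii}\ge1/(2N)$.
\hfill$\Box$

\medskip
\emph{Proof of necessity in Theorem~\ref{T1}(a): }
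Suppose that $\cG^c$ is not feedforward. Then $\cG^+$ has a cycle, of some length
$m\le N$, which contains a communication edge. Condition (\ref{small}) with $\kappa=0$
allows us to use Lemma~\ref{L3}. Now set all $\kappa_{ij}=\eta$. The matrix
$X+E(\kappa)$ is Metzler, and its diagonal entries are at least $-2N\delta-N\eta$. Its
entries along the cycle are at least $\eta$, and one of them is at least
$1/(2N)=3\eta/\varepsilon$. Comparison with the corresponding cyclic matrix gives
\[
\sa\bigl(X+E(\kappa)\bigr)\ge\eta\,(3/\varepsilon)^{1/N}-2N\delta-N\eta .
\]
Both $\eta$ and $\delta$ are proportional to $\varepsilon$. For small $\varepsilon$, the
right-hand side therefore exceeds $\delta$, which contradicts (\ref{small}).
\hfill$\Box$

\medskip
For an edge protocol, row $i$ of $I-X$ is
\begin{equation}\label{rows}
\sum_{j\in N_i^c}d_{ij}(\iota_i-\iota_j)',\qquad d_{ij}=-K_{ij}(0)B .
\end{equation}
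We have no control over the signs or sizes of the $d_{ij}$, so we use determinant
identities which hold for all of them. For $\cR\subseteq\mathcal V_0$, let
$\cR^\circ=\{i\in\cR:N_i^c\subseteq\cR\}$. These are the members of $\cR$ which observe
no node outside $\cR$.

\begin{lemma}\label{L4}
If $\cG^c$ has no feedforward spanning tree rooted at the leader, then one of the
following holds.
\begin{enumerate}
\item[(i)] There is a path in $\cG^\varphi$ from an unpinned follower to the leader.
\item[(ii)] There is a nonempty set $\cR\subseteq\mathcal V_0$ which equals the set of
nodes reachable from $\cR^\circ$ in $\cG^\varphi$, paths of length zero included.
\end{enumerate}
\end{lemma}

\emph{Proof: }
Suppose that neither holds. Let $\cR_0=\mathcal V_0$, and let $\cR_{m+1}$ be the set of
nodes reachable from $\cR_m^\circ$ in $\cG^\varphi$. Since (i) fails,
$\cR_1\subseteq\cR_0$. The operation is monotone, so the sets decrease. Since (ii)
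fails, they decrease to the empty set.

Give level $m$ to the followers in $\cR_m\setminus\cR_{m+1}$, and give level $0$ to the
leader. A follower of level $m$ is not in $\cR_m^\circ$. It therefore observes either
the leader or a follower of lower level. Choose such a node as its parent. This defines
a spanning tree of $\cG^c$ rooted at the leader. No coupling edge and no tree edge lowers
the level, and tree edges between followers raise it. Hence the tree is feedforward,
contrary to the hypothesis.
\hfill$\Box$

\medskip
\emph{Proof of necessity in Theorem~\ref{T1}(b): }
Each $\kappa_{ij}$ multiplies a matrix of rank one. Therefore
\[
\chi_X(s,\kappa):=\det\bigl(sI-X-E(\kappa)\bigr)
=\sum_{\cF\subseteq\cE^\varphi}\ \sum_{m=|\cF|}^Nc_X(m,\cF)\,s^{N-m}\kappa^\cF,\qquad
\kappa^\cF=\prod_{(j,i)\in\cF}\kappa_{ij}.
\]
The coefficient $c_X(m,\cF)$ is homogeneous of degree $m-|\cF|$ in $X$. It is thus
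independent of $X$ if $m=|\cF|$, and vanishes at $X=0$ if $m>|\cF|$.

By (\ref{small}), the coefficient of $s^{N-m}$ in $\chi_X$ has modulus at most
$2^N\delta^m$ on the cube $|\kappa_{ij}|\le\eta$. Multiply this coefficient by the sign
of $\kappa^\cF$, and average over the vertices of the cube. This gives
$|c_X(m,\cF)|\le2^N\delta^m\eta^{-|\cF|}$. Consequently,
\begin{equation}\label{coeff}
\text{every coefficient of }\chi_X-\chi_0\text{ has modulus at most }C_N\varepsilon,
\end{equation}
where $C_N$ depends only on $N$.

Let $\cF$ consist of edges between followers with distinct end nodes. By linearity of the
determinant in each row, the coefficient $q_X(s)$ of $\kappa^\cF$ in $\chi_X$ is the
determinant of $sI-X$ with row $i$ replaced by $(\iota_i-\iota_j)'$ for each
$(j,i)\in\cF$. We apply this to the two cases of Lemma~\ref{L4}.

\emph{Case (i).}
Let $b=v_0\to v_1\to\dots\to v_l\to0$ be a simple coupling path, where $b$ is unpinned.
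Let $\cF$ consist of its first $l$ edges, and put $\kappa_*=\kappa_{0v_l}$. Form
$\tilde X$ from $X$ by adding columns $v_1,\dots,v_l$ to column $b$, and then deleting
the rows and columns $v_1,\dots,v_l$. Perform the same column additions in the
determinant $q_X(s)$. The replaced rows are then supported on the columns
$v_1,\dots,v_l$, where they form a unit triangular block. Hence, with $h=N-l$,
\[
q_X(s)=\det(sI-\tilde X)=s^h+q_1s^{h-1}+\cdots .
\]
Adding $\kappa_*\one\iota_{v_l}'$ to $X$ adds $\kappa_*\one\iota_b'$ to $\tilde X$. By the
rank-one determinant formula, the coefficient of $\kappa_*\kappa^\cF$ in $\chi_X$ is
\[
-q_X(s)\,\iota_b'(sI-\tilde X)^{-1}\one
=-s^{h-1}-(q_1+\iota_b'X\one)s^{h-2}-\cdots .
\]
So the coefficients of $s^{h-1}\kappa^\cF$ and $s^{h-2}\kappa_*\kappa^\cF$ in $\chi_X$ sum
to $-\iota_b'X\one$. (If $h=1$, the second coefficient is zero and the identity still
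holds.) Since $b$ is unpinned, (\ref{rows}) gives $\iota_b'X\one=1$. The sum is thus $-1$
for $\chi_X$ and $0$ for $\chi_0$. This contradicts (\ref{coeff}) for small $\varepsilon$.

\emph{Case (ii).}
Choose a forest $\cF$ of coupling edges which spans $\cR$ and has the nodes of
$\cR^\circ$ as its roots. Consider the $|\cR|$ rows of the determinant $q_X(1)$ indexed by
$\cR$. Each is supported on the columns in $\cR$ and has zero sum. This is clear for the
replaced rows, and follows from (\ref{rows}) for the roots. These rows are linearly
dependent, so $q_X(1)=0$. For $X=0$, the matrix is unit triangular when parents are listed
before their children, so $q_0(1)=1$. This again contradicts (\ref{coeff}) for small
$\varepsilon$.

The direct protocol of Section~\ref{Sagent} solves Problem~\ref{P1} for the same data, so
the proof of Theorem~\ref{T1} is complete.
\hfill$\Box$

\subsection{Uniformity and robustness of the obstruction}

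For undirected follower graphs, the agent can be chosen independently of the network,
and no physical coupling is needed.

\begin{theorem}\label{T2}
For each $r\in(0,\infty]$ there is an agent $(A(\cdot),B_1)$ with $n=7$ and $p=1$ that has
the following properties. A constant gain stabilizes it exponentially, uniformly over
$\mathcal P_\infty$. Yet no node protocol with bounded Borel gains solves
Problem~\ref{P1} on any network, of any size, which satisfies Assumption~\ref{A1} and in
which $\cG_0^c$ is undirected and has at least one edge.
\end{theorem}

\emph{Proof: }
Take the agent in (\ref{data}) with $\varepsilon\le\varepsilon_0$ and $\delta<1/3$. Since
$\Delta=0$ is admissible, a solution would give $\spr(I-DH)\le\delta$. By Lemma~\ref{L3},
$D>0$. The symmetric matrix $D^{1/2}HD^{1/2}$ is similar to $DH$, so
\[
(1-\delta)D^{-1}\le H\le(1+\delta)D^{-1}.
\]
Let $\mathcal C$ be a component of $\cG_0^c$ with at least two nodes, let $v$ be its
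indicator vector, and let $g\ge1$ be the number of its pinned nodes. Each of these has
$h_{ii}\ge2$. Hence
\[
g=v'Hv\ge(1-\delta)\sum_{i\in\mathcal C}\frac1{d_i}
\ge\frac{1-\delta}{1+\delta}\sum_{i\in\mathcal C}h_{ii}\ge2g\,\frac{1-\delta}{1+\delta}.
\]
This forces $\delta\ge1/3$, a contradiction.
\hfill$\Box$

\medskip
For frozen $\rho$, the agent (\ref{data}) is stabilizable but not controllable. When the
rate is unrestricted, the obstruction does not depend on this special structure.

\begin{theorem}\label{T3}
Let $r=\infty$. In the counterexamples of Theorems~\ref{T1} and~\ref{T2}, the function $A$
can be replaced by any member of a nonempty open subset of $C([-1,7];\RR^{7\times7})$,
with the other data and the constant gain unchanged.
\end{theorem}

\emph{Proof: }
Let $\mathcal K$ be the convex hull of $A(-1),\dots,A(7)$. Let $\mathcal O$ be the set of
continuous functions $\hat A$ that satisfy two conditions. First, every value of $\hat A$
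is at distance less than $\varepsilon/4$ from $\mathcal K$, in the norm induced by
(\ref{norm}). Second, $\mathcal K$ lies in the interior of the convex hull of
$\hat A(\Gamma)$. The second condition is a strict inequality between support functions on
the unit sphere, so $\mathcal O$ is open. It contains a polygonal curve through all the
points $A(m)\pm\sigma\iota_i\iota_j'$, for small $\sigma>0$. For $\hat A\in\mathcal O$, the
direct protocol $u_i=-ke_i$ gives a closed loop with logarithmic norm at most
$-\varepsilon/4$.

Suppose that a node or edge protocol $u=\hat{\mathbf K}(\rho)e$ with bounded Borel gains is
a solution for $\hat A\in\mathcal O$. For each integer $m\in\Gamma$, write $A(m)$ as a convex
combination $\sum_l\theta_{ml}\hat A(\rho_{ml})$. Put
$\mathbf K(m)=\sum_l\theta_{ml}\hat{\mathbf K}(\rho_{ml})$, and interpolate linearly. This
defines a protocol of the same class.

Fix a constant $\Delta\in\Xi$, and let $\hat M(\rho)$ be the closed loop matrix for
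$(\hat A,\hat{\mathbf K})$. Jumps of $\rho$ can be replaced by arbitrarily short ramps, and
$\hat M$ is bounded. By Lemma~\ref{L1}, all finite products of matrices
$\exp(t\hat M(\rho))$ with $t\ge0$ are therefore uniformly bounded. The supremum of
$\|Yv\|_2$ over these products $Y$ is a norm of $v$, in which every $\hat M(\rho)$ has
logarithmic norm at most zero.

The closed loop matrices for $(A,\mathbf K)$ are convex combinations of the matrices
$\hat M(\rho)$. So their transition matrices are uniformly bounded. Lemma~\ref{L2} now
gives (\ref{small}), which the preceding proofs showed to be impossible.
\hfill$\Box$

\begin{remark}
The set $\mathcal O$ contains polynomial functions $\hat A$ for which $(\hat A(0),B)$ is
controllable. Such an agent is controllable for all but finitely many values of $\rho$.
We do not claim an open set of counterexamples for finite $r$.
\end{remark}

\subsection{Protocols scheduled on a common clock}

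Now let the gains in (\ref{node}) be continuous functions $K_i(\rho,t)$ with a common
period in $t$. We call this a \emph{clocked} node protocol. It is still linear and
memoryless, and it uses no additional measurements of the states. Write $j\preceq i$ if
$j=i$ or $\cG_0^c$ has a directed path from $j$ to $i$.

\begin{theorem}\label{T4}
Let Assumption~\ref{A1} hold and let $r<\infty$. For any data and any coupling graph,
Problem~\ref{P1} is solved by a clocked node protocol if and only if it is solved by a
feedback
\begin{equation}\label{reach}
u_i=\sum_{j\preceq i}F_{ij}(\rho(t),t)\,e_j
\end{equation}
whose gains are continuous and have a common period in $t$. In particular, clocked node
protocols are lossless. If $\cG_0^c$ is strongly connected, a clocked node protocol solves
Problem~\ref{P1} whenever a centralized feedback $u=F(\rho)e$ with continuous $F$ does.
\end{theorem}

\emph{Proof: }
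A clocked node protocol has the form (\ref{reach}), so only the converse needs proof. Let
$h_l$ be row $l$ of $H$. For $K\in\RR^{p\times n}$, put
\[
\Lambda_{il}(K)=(\iota_ih_l)\otimes B_1K .
\]
Node protocols contribute to the closed loop exactly the matrices in the space
$\mathfrak L=\{\sum_i\Lambda_{ii}(K_i)\}$. Let $\hat{\mathfrak L}$ be the Lie algebra
generated by $\mathfrak L$.

\emph{Step 1: the contribution of (\ref{reach}) lies in $\hat{\mathfrak L}$.}
Let $B_1^+$ be the Moore--Penrose inverse of $B_1$. The matrix
$J_i=\Lambda_{ii}(B_1^+)/h_{ii}$ belongs to $\mathfrak L$ and is idempotent. For any matrix
$Y$ of the same size, $J_iYJ_i$ has the form $\Lambda_{ii}(K)$, and
\[
J_iY=J_iYJ_i+\tfrac12\bigl([J_i,Y]+[J_i,[J_i,Y]]\bigr).
\]
Hence $J_i\hat{\mathfrak L}\subseteq\hat{\mathfrak L}$. Also
$J_i\Lambda_{jl}(K)=(h_{ij}/h_{ii})\Lambda_{il}(K)$, and $h_{ij}=-1$ on every edge $(j,i)$
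of $\cG_0^c$. Induction along paths gives $\Lambda_{il}(K)\in\hat{\mathfrak L}$ whenever
$l\preceq i$.

Since $H^{-1}$ is a polynomial in $H$, we have $(H^{-1})_{jl}=0$ unless $l\preceq j$. For
$j\preceq i$, it follows that
\[
(\iota_i\iota_j')\otimes B_1K=\sum_{l\preceq j}(H^{-1})_{jl}\Lambda_{il}(K)
\in\hat{\mathfrak L}.
\]

\emph{Step 2: removing one bracket.}
Write (\ref{errors}) with $u=0$ as $\dot e=M(t)e$. The matrix $M(t)$ depends on $\rho$ and
$\Delta$, and is uniformly bounded. Call a space $\mathfrak M$ of matrices \emph{adequate}
if there is an $\mathfrak M$-valued function $G(\rho,t)$, Lipschitz in both arguments and
periodic in $t$, such that $\dot e=(M+G)e$ satisfies (\ref{ues}). The gains in
(\ref{reach}) can be approximated uniformly by Lipschitz periodic ones. By Step~1 and the
robustness of (\ref{ues}), $\hat{\mathfrak L}$ is adequate.

Let $U,V\in\mathfrak M$, and suppose that $\mathfrak M+\operatorname{span}\{[U,V]\}$ is
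adequate. We show that $\mathfrak M$ is adequate, using the classical oscillatory
approximation of a bracket \cite{KJ}. Write $G=G_0+f[U,V]$, where $G_0$ is
$\mathfrak M$-valued, $f$ is scalar, and both are Lipschitz and periodic. Put
\begin{equation}\label{osc}
G_\omega=G_0+\sqrt\omega\,\bigl(\cos(\omega t)\,U-2f\sin(\omega t)\,V\bigr),
\end{equation}
where $\omega$ is a large multiple of the basic frequency. This function is
$\mathfrak M$-valued, Lipschitz and periodic.

In $\dot e=(M+G_\omega)e$, make successive changes of state with the matrices
\[
S_1=\exp\Bigl(\frac{\sin\omega t}{\sqrt\omega}U\Bigr),\quad
S_2=\exp\Bigl(\frac{2f\cos\omega t}{\sqrt\omega}V\Bigr),\quad
S_3=\exp\Bigl(-\frac{f\sin2\omega t}{2\omega}[U,V]\Bigr),
\]
so that $e=S_1S_2S_3\tilde e$. These matrices and their inverses are $I+O(\omega^{-1/2})$.
We have $S_1^{-1}VS_1=V-\omega^{-1/2}\sin(\omega t)[U,V]+O(\omega^{-1})$. After the first
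change, the coefficient matrix is therefore
\[
M+G_0-2\sqrt\omega f\sin(\omega t)V+f\,(1-\cos2\omega t)[U,V]+O(\omega^{-1/2}).
\]
Because $r<\infty$, the derivative of $f(\rho(t),t)$ is essentially bounded, uniformly over
$\mathcal P_r$. The second change thus removes the term of order $\sqrt\omega$, and the third
removes the term containing $\cos2\omega t$, each with an error $O(\omega^{-1/2})$. We obtain
\[
\dot{\tilde e}=\bigl(M+G+O(\omega^{-1/2})\bigr)\tilde e ,
\]
uniformly in $t$, $\rho$ and $\Delta$. No derivative of $M$ has been used. For large
$\omega$, this system satisfies (\ref{ues}), and so does the system for $e$. Hence
$\mathfrak M$ is adequate.

\emph{Step 3.}
The space $\hat{\mathfrak L}$ is obtained from $\mathfrak L$ in finitely many steps, each of
which adjoins one bracket of two elements already present. Applying Step~2 in the reverse
order shows that $\mathfrak L$ is adequate. A linear right inverse of the map
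$(K_i)\mapsto\sum_i\Lambda_{ii}(K_i)$ gives the required gains, and Lemma~\ref{L1} completes
the proof.
\hfill$\Box$

\begin{remark}
Theorem~\ref{T4} concerns solvability. Its gains are large and oscillate rapidly, so the
resulting cost is finite but may far exceed that of (\ref{reach}). The parameter cannot
serve as the clock, because it may stop. Step~2 in the proof of Lemma~\ref{L2} uses exactly
this possibility.
\end{remark}

\section{Example}\label{S4}

Take two followers with the communication edges $0\to1\to2$. Each follower has one
neighbor, so node and edge protocols coincide. If the only coupling edge is $1\to2$, the
communication graph is feedforward. By the proof of Theorem~\ref{T1}, the gains of any
direct solution can then be used unchanged in the consensus protocol.

Now reverse the coupling edge, so that follower 2 acts on follower 1. Use the agent in
(\ref{data}), with $\varepsilon\le\varepsilon_0$ and an arbitrary coupling bound $\eta$. Then
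\[
X+E(\kappa)=\begin{bmatrix}1-d_1-\kappa&\kappa\\ d_2&1-d_2\end{bmatrix},\qquad
\det\bigl(X+E(\kappa)\bigr)=(1-d_1)(1-d_2)-\kappa .
\]
Whatever the gains, the determinant has modulus at least $\eta$ for one of the values
$\kappa=\pm\eta$. By (\ref{small}), a gain-scheduled consensus protocol can exist only if
$\eta\le10^8\varepsilon^2$. The direct protocol $u_i=-ke_i$ tolerates $\eta=\varepsilon/12$.
So the fraction of the direct robustness margin which any such protocol retains tends to
zero with $\varepsilon$.

A clock restores tracking at $\eta=\varepsilon/12$. Put $U=\Lambda_{11}(k)$ and
$V=\Lambda_{22}(k)$. Then $[U,V]=\Lambda_{21}(k)$, and the direct protocol contributes
$-U-V-[U,V]$ to the closed loop. Formula (\ref{osc}) with $f=-1$ gives
\[
u_1=(1-\sqrt\omega\cos\omega t)\,k\,(x_0-x_1),\qquad
u_2=(1-2\sqrt\omega\sin\omega t)\,k\,(x_1-x_2).
\]
This protocol solves Problem~\ref{P1} for all sufficiently large $\omega$.

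In the example of \cite{CU}, the coupling graph is a bidirectional ring, and four of the
twenty followers are pinned. By Corollary~\ref{C1}, neither node nor edge protocols are
lossless on that network. The success of the design in \cite{CU} therefore rests on
properties of its mass-spring agents beyond their ability to track the leader directly.

\section{Conclusions}\label{S5}

For identical parameter varying agents with norm-bounded couplings and a communication graph
rooted at the leader, we have characterized the networks on which linear memoryless
gain-scheduled consensus solves every problem that direct tracking solves. The communication
graph must be feedforward relative to the physical couplings. If every edge has its own gain,
a feedforward spanning tree is necessary and sufficient. On all other networks, some agent
defeats every gain schedule, so less conservative LMI conditions cannot close the gap. For
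bounded parameter rates, a common clock does close it.

Three questions remain open here: the least order of an agent which exhibits the obstruction,
whether the counterexamples contain an open set when the rate is finite, and how much control
energy a clocked protocol needs.

\end{document}
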